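# Factorial Lower Bounds for Reward Reductions in Stochastic Games with Temporal Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large a product construction must be if it turns a temporal objective in an unknown stochastic game into discounted rewards. The construction may add moves for both players and for chance, use arbitrary real rewards and discount factors, and be tailored to the state space. For Rabin conditions with $k$ pairs, we show that exactly $k!$ copies of a state are needed in the worst case. Our main result is that size $(k!)^{1-\delta}$ is needed already on games with $k^{O(1/\delta)}$ states. Both bounds are unconditional, and both also cover reductions to parity games and to games with one Rabin pair. The proof extends the approximation method from monotone circuits to cyclic systems of monotone real equations, such as Bellman equations, with no dependence on the horizon. In two case studies, we obtain an exponential bound for a task that is solvable in polynomial time, and a doubly exponential bound for linear temporal logic.

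## I. Introduction

Model-free reinforcement learning (RL) solves a Bellman equation from sampled transitions. A task given in linear temporal logic (LTL) must therefore first be expressed by such an equation. The standard method composes the unknown system with a known finite machine that emits rewards and discount factors. The size of this product determines the number of values to be learned.

For Markov decision processes (MDPs), the acceptance condition of the task adds little to this size. A Rabin condition with $k$ pairs needs some extra memory [4], but $O(k)$ copies of the state space suffice if the controller is given extra moves. Extra moves for an adversary achieve the same for Streett conditions, where nondeterministic Büchi automata need exponentially many states [5].

For stochastic games, Bozkurt, Wang, Zavlanos and Pajic [1] gave rewards that are exact for one Rabin pair. For $k$ pairs they linked $k$ copies of the game, which yields only a lower bound on the satisfaction probability. They suggested, on the grounds of NP-completeness, that an exact reduction to one pair needs exponentially many states. Exact methods were later obtained through parity automata [2], [3], at a cost of up to $k!$ copies [6]. This leaves a gap between $k$ and $k!$.

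Existing lower bounds do not close this gap. Factorial bounds are known for the memory of strategies [7], for deterministic parity automata [8], and for history-deterministic parity automata [9]. They do not cover machines that combine alternation, randomization and real rewards, and alternation alone can save an exponential factor in games [10]. Time lower bounds of $2^{\Omega(k\log k)}$ for solving Rabin games [11], [12] assume the Exponential Time Hypothesis, and do not constrain reductions with arbitrary real parameters. Unconditional bounds are known for acyclic monotone real circuits [16]. However, the length of value iteration grows with the effective horizon, and the methods above let the horizon tend to infinity.

In this work, we prove that the factorial is necessary. We first show that the optimal number of copies is exactly $k!$ (Theorem 1). We then give a lower bound for cyclic systems of monotone real equations (Theorem 2), a model for which we know of no earlier superpolynomial bound. From it we derive the main result: a nearly factorial blowup occurs on games of polynomial size, whatever the discount factors (Theorem 3). This proves the suggestion of [1] for product constructions, with the optimal exponent and without complexity assumptions. Lastly, we apply the method to task assignment and to short LTL formulas.

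## II. Preliminaries and Problem Statement

### A. Stochastic Games and Rabin Objectives

We write $[n]=\{1,\dots,n\}$. Logarithms are binary.

**Definition 1 (Frames and Games).** A *frame* consists of a finite state set $S$, partitioned into controller states $S_\mu$ and environment states $S_\nu$, a finite action set $A$, an initial state $s_0$, and an objective $\Phi\subseteq S^\omega$. A *game* on the frame adds a nonempty set $A(s)\subseteq A$ of available actions for each state $s$, and a distribution $P(s,a,\cdot)$ on $S$ for each $a\in A(s)$.

The frame is known. The available actions and the transition probabilities are unknown.

The objective is given either by a state labeling and an LTL formula, or by pairs $(C_i,B_i)_{i\in[k]}$ of subsets of $S$. In the second case, called Rabin($k$), a path is in $\Phi$ if for some $i$ it visits $B_i$ infinitely often and $C_i$ finitely often.

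Our lower bounds need only deterministic games. Such a game is *winning* if the controller can force a path in $\Phi$. Otherwise it is *losing*, and by determinacy the environment can force a path outside $\Phi$ [21]. A winning Rabin game has a memoryless winning strategy [22].

### B. Reward Reductions

**Definition 2 (Reward Reductions).** A *reduction* $W$ for a frame is a finite set of nodes, each lying over a state, with an initial node $z_0$ over $s_0$. There are two kinds of nodes.

- An *internal node* belongs to the controller, to the environment, or to chance. It has at least one outgoing edge, and all its edges lead to nodes over the same state. The edges of a chance node carry positive probabilities that sum to one.
- A *step node* $z$ has, for each $(a,s')\in A\times S$, one edge $e_{z,a,s'}$ to a node over $s'$.

Every edge $e$ has a reward $R(e)\in\mathbb R$ and a discount factor $\Gamma(e)\in(0,1)$. The *size* $|W|$ is the number of nodes plus the number of edges leaving internal nodes. The *width* is the largest number of step nodes over a single state.

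The product of $W$ with a game $G$ is played on the nodes. At a step node over $s$, the owner of $s$ chooses $a\in A(s)$, the game draws $s'$, and the corresponding edge is followed. Thus the width counts the copies of a state in which real actions are taken. The $k$-copy game of [1] has this form, as does the product with any nondeterministic or alternating reward machine.

For an edge $e$ with head $z'$ and a real function $v$ on the nodes, put $e(v)=R(e)+\Gamma(e)v(z')$. At an internal node $z$, let $(T_Gv)(z)$ be the maximum, minimum or expectation of $e(v)$ over its edges, according to the owner. At a step node $z$ over $s\in S_\mu$, let

$$(T_Gv)(z)=\max_{a\in A(s)}\sum_{s'}P(s,a,s')\,e_{z,a,s'}(v),$$

and use the minimum if $s\in S_\nu$.

The Bellman operator $T_G$ is a monotone contraction. Hence it has a unique fixed point $v_G$, and

$$T_Gv\le v\quad\Longrightarrow\quad v_G\le v. \tag{1}$$

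We write $\mathrm{val}(G)=v_G(z_0)$. A memoryless strategy is *greedy* if all its choices attain the optimum in $v_G=T_Gv_G$. Greedy strategies are optimal for the discounted return [23]. They are the strategies that minimax-Q is designed to find.

We use one known result about such returns.

**Fact 1** ([2, Theorem 1]; for one Rabin pair, [1, Theorem 1]). *In a finite stochastic parity game, one can assign rewards and discount factors, depending only on the colors and a parameter $\zeta$, with the following property. Under every pair of memoryless strategies, the expected return tends to the probability of the parity condition as $\zeta\to0$.*

Both players have optimal memoryless strategies in stochastic parity games [24], and there are finitely many memoryless strategies. So the discounted value tends to the maximin probability, and for small $\zeta$ every greedy control strategy is optimal for the parity condition.

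### C. Problem Formulation

A reduction may aim to preserve values or to preserve strategies. We require only a weak form of one of the two.

**Definition 3 (Faithfulness).** Let $\mathcal C$ be a class of deterministic games on a frame. A reduction is *faithful* on $\mathcal C$ if at least one of the following holds.

- **(V)** $\mathrm{val}(G)>\mathrm{val}(H)$ for every winning $G\in\mathcal C$ and every losing $H\in\mathcal C$.
- **(S)** For every winning $G\in\mathcal C$, under every greedy control strategy and every environment strategy of the product, the play almost surely takes infinitely many steps of $G$, and these form a path in $\Phi$.

**Problem 1.** Determine the least width and the least size of faithful reductions for Rabin($k$) games.

The class $\mathcal C$ is finite, so a single small $\zeta$ in Fact 1 works for all its games. This has two consequences.

First, the index appearance record is a deterministic transition-based parity automaton with $k!$ states for the Rabin($k$) condition [6, Theorem 1 and Proposition 1]. Hence *every Rabin($k$) frame has a faithful reduction of width $k!$ and size $k!\,|S|$*.

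Second, suppose the nodes of a reduction carry parity colors, or one Rabin pair, in place of rewards. If its maximin probabilities satisfy (V), or its optimal memoryless strategies satisfy (S), then Fact 1 gives a faithful reward reduction on the same graph. All our lower bounds therefore apply to these reductions too.

## III. Lower Bounds for Stochastic Rabin Games

We begin by reducing condition (S) to condition (V) and determining the optimal width. We then prove the lower bound for monotone systems and apply it to Rabin games.

### A. From Strategies to Values

Given a class $\mathcal C$, form a frame from two copies of its frame and a new initial controller state $\iota$. The actions *left* and *right* lead from $\iota$ to the initial states of the two copies. The objective ignores $\iota$ and the names of the copies. Thus Rabin($k$) remains Rabin($k$), and an LTL formula $\varphi$ becomes $\bigcirc\varphi$.

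For $G,H\in\mathcal C$, let $\langle G,H\rangle$ be the game with $G$ on the left and $H$ on the right. Let $G^L$ and $G^R$ be $\langle G,G\rangle$ with only *left*, respectively only *right*, available at $\iota$. Let $\mathcal C^2$ be the class of all these games.

**Lemma 1.** *If $W$ is faithful on $\mathcal C^2$, then some reduction of size at most $2|W|$, and of no larger width, satisfies (V) on $\mathcal C$.*

*Proof.* It suffices to show that one of the maps $G\mapsto\mathrm{val}(G^L)$ and $G\mapsto\mathrm{val}(G^R)$ ranks all winning games strictly above all losing games. Indeed, suppose the first one does. Discard the right copy, place the nodes over $\iota$ over $s_0$, and turn each step node among them into an internal node that keeps only its *left* edge. This gives the required reduction.

If $W$ satisfies (V), the first map works. So assume (S). We claim that for winning $G$ and losing $H$,

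$$\mathrm{val}(G^L)>\mathrm{val}(H^R)\quad\text{and}\quad \mathrm{val}(G^R)>\mathrm{val}(H^L). \tag{2}$$

By symmetry, we prove only the first inequality. Let $v$ be the value function of the winning game $\langle G,H\rangle$, and let $v'$ be the value function after *left* is removed. Then $v'\le v$ by (1), and $v'(z_0)=\mathrm{val}(H^R)$.

By (S), a greedy strategy for $v$ turns right with probability zero against every environment strategy. It can therefore be played with *right* removed, so $\mathrm{val}(G^L)\ge v(z_0)$.

It remains to exclude $v'(z_0)=v(z_0)$. Let $Z$ be the set of nodes over $\iota$ at which $v'=v$, and let $z\in Z$.

- If the controller chooses at $z$, take an edge $e$ that is optimal for $v'$. Then $v'(z)=e(v')\le e(v)\le v(z)$. So $e$ is greedy for $v$. If $z$ is internal, the head of $e$ is in $Z$. Otherwise $e$ turns right.
- If the environment chooses at $z$, take an edge $e$ that is optimal for $v$. Then $v'(z)\le e(v')\le e(v)=v(z)$, so its head is in $Z$.
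- If $z$ is a chance node, all its successors are in $Z$, since $v'\le v$ and the probabilities are positive.

If $z_0\in Z$, these choices extend to a greedy control strategy and an environment strategy under which the play either never takes a step or enters $H$. In $H$ the environment can force a loss. This contradicts (S) and proves (2).

If neither map worked, there would be winning games $G_1,G_2$ and losing games $H_1,H_2$ with

$$\mathrm{val}(G_1^L)\le\mathrm{val}(H_1^L)<\mathrm{val}(G_2^R)\le\mathrm{val}(H_2^R)<\mathrm{val}(G_1^L),$$

which is impossible. ∎

### B. The Number of Copies

**Theorem 1.** *For every $k\ge2$, there is a class of Rabin($k$) games on which every faithful reduction has width at least $k!$. Hence the optimal worst-case width is exactly $k!$.*

We use the encoding of orders by Rabin pairs from [12]. For distinct indices $i,j$, the *order state* $\langle i\prec j\rangle$ belongs to $B_i$ and $C_j$ and to no other acceptance set. Its only successor is $s_0$. We view it as an arc $i\to j$.

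Consider a path that visits order states infinitely often, and visits no other state of any acceptance set. Let $E$ be the set of arcs that it visits infinitely often.

- If $E$ is acyclic, some index $i$ has an outgoing arc and no incoming arc. The path then satisfies pair $i$.
- If $E$ is a directed cycle, the path satisfies no pair.

*Proof of Theorem 1.* In the game $G$, the environment owns $s_0$ and has one action for each linear order $\pi$ of $[k]$. This action leads to a controller state $s_\pi$. From there, the controller may move to any $\langle i\prec j\rangle$ such that $j$ precedes $i$ in $\pi$.

The game $G$ is losing. A memoryless control strategy selects one arc at each $s_\pi$. If the selected arcs were acyclic, they would have a topological order $\pi$, which the arc selected at $s_\pi$ contradicts. So they contain a cycle, and the environment can produce exactly the arcs of this cycle forever.

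Let $G_\sigma$ be obtained by redirecting the action $\sigma$ to some $s_\pi$ with $\pi\ne\sigma$. This game is winning. At each $s_\pi$ with $\pi\ne\sigma$, the controller can select an arc $i\to j$ such that $i$ precedes $j$ in $\sigma$, and these arcs are acyclic.

Now take a reduction of width less than $k!$. At each step node over $s_0$, fix an action that attains the minimum for $v_G$. Some action $\sigma$ is fixed at none of these nodes. Then $T_{G_\sigma}v_G\le v_G$, and (1) gives $\mathrm{val}(G_\sigma)\le\mathrm{val}(G)$. So (V) fails on the class $\mathcal C$ consisting of $G$ and all $G_\sigma$. By Lemma 1, the class $\mathcal C^2$ proves the theorem. ∎

These games have more than $k!$ states, so Theorem 1 does not exclude reductions of size polynomial in the game. That requires a different argument.

### C. Monotone Fixed-Point Systems

Let $U$ be a finite set. We identify an input $X\subseteq U$ with its bits $x_u=\mathbf 1[u\in X]$.

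**Definition 4 (Monotone Systems).** A *monotone system* of size $N$ has variables $v_1,\dots,v_N$ in a compact interval $I$, and equations

$$v_g=f_g(\alpha_g,\beta_g),\qquad g\in[N].$$

Each of $\alpha_g,\beta_g$ is a variable or an input bit. Each $f_g$ takes values in $I$ and is nondecreasing in both arguments. The system *separates* a family $\mathcal X$ of inputs from a family $\mathcal Y$ if $v_1$ is strictly larger in every solution for an input in $\mathcal X$ than in every solution for an input in $\mathcal Y$.

Cycles are allowed, and the functions $f_g$ need not be continuous. Write the system on input $X$ as $v=f^X(v)$. By the Knaster–Tarski theorem [20], every $v\in I^N$ with $v\ge f^X(v)$ lies above a solution, and every $v\in I^N$ with $v\le f^X(v)$ lies below a solution.

Fix random inputs $\mathbf X$ and $\mathbf Y$ with supports $\mathcal X$ and $\mathcal Y$, an integer $w\ge1$, and $\varepsilon>0$. Let $\mathcal D$ be the family of sets that have at most $2w$ elements and are contained in a member of $\mathcal X$. In the spirit of [17], call $\mathcal F\subseteq\mathcal D$ a *sunflower* if it consists of at least two sets of equal size and its core $K=\bigcap\mathcal F$ satisfies

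$$\Pr[\,K\subseteq\mathbf Y\text{ and no member of }\mathcal F\text{ is contained in }\mathbf Y\,]\le\varepsilon. \tag{3}$$

**Theorem 2.** *Suppose that $\eta,\rho>0$ satisfy the following conditions.*

*(a) For every $\mathcal E\subseteq\mathcal D$ that contains no sunflower, the probability that $\mathbf X$ contains a member of $\mathcal E$ with more than $w$ elements is at most $\eta$.*

*(b) $\Pr[D\subseteq\mathbf Y]\ge\rho$ for every $D\in\mathcal D$ with $|D|\le w$.*

*Then every monotone system that separates $\mathcal X$ from $\mathcal Y$ has size*

$$N\ge\min\left\{\frac1\eta,\ \frac{\rho}{\varepsilon|\mathcal D|^2}\right\}.$$

The proof builds on the approximation method of Razborov [13] and of Alon and Boppana [15], which Pudlák extended to real gates [16]. That method approximates the gates in order and adds up the errors. Applied to an iteration of the system, it would pay an error in every round. Our idea is to solve the system *in the lattice of approximators* first and to count errors afterwards, so that each equation is charged only once.

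A *table* is a map $\psi:\mathcal D\to I$ that is nondecreasing under inclusion. Its value on an input $X$ is

$$\psi[X]=\max\{\psi(D):D\in\mathcal D,\ D\subseteq X\}.$$

A table is *closed* if $\psi(K)\ge\min_{D\in\mathcal F}\psi(D)$ for every sunflower $\mathcal F$ with core $K$. The constant table $\max I$ is closed, and a pointwise infimum of closed tables is closed. So there is a least closed table $\overline\psi\ge\psi$, and the map $\psi\mapsto\overline\psi$ is monotone.

A set $D\in\mathcal D$ is *essential* for $\psi$ if $\psi(D')<\psi(D)$ for all $D'\subsetneq D$. The value $\psi[X]$ is always attained at an essential set, namely at any minimal maximizer.

The proof of Theorem 2 uses two properties of tables.

**Lemma 2.** *(i) The essential sets of a closed table contain no sunflower. (ii) Every table $\psi$ satisfies $\Pr\big[\,\overline\psi[\mathbf Y]\ne\psi[\mathbf Y]\,\big]\le\varepsilon|\mathcal D|^2$.*

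*Proof.* (i) The core of a sunflower is a proper subset of each member. In a closed table, a member of least value has value at most that of the core. So that member is not essential.

(ii) Start with $\chi=\psi$. While some sunflower $\mathcal F$ with core $K$ has

$$\theta:=\min_{D\in\mathcal F}\chi(D)>\chi(K),$$

replace $\chi(D)$ by $\max\{\chi(D),\theta\}$ for every $D\in\mathcal D$ that contains $K$.

Each step keeps $\chi$ a table. It also keeps $\chi\le\overline\psi$, because $\overline\psi$ is closed and nondecreasing. Each step strictly raises an entry, and all entries stay in the range of $\psi$, which has at most $|\mathcal D|$ values. So the process ends after at most $|\mathcal D|^2$ steps, with $\chi=\overline\psi$.

The sequence of steps does not depend on $\mathbf Y$. A step changes $\chi[\mathbf Y]$ only if $K\subseteq\mathbf Y$ and $\chi[\mathbf Y]<\theta$ before the step. In that case no member of $\mathcal F$ is contained in $\mathbf Y$. By (3), this has probability at most $\varepsilon$, and a union bound completes the proof. ∎

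*Proof of Theorem 2.* Suppose that $N\eta<1$ and $N\varepsilon|\mathcal D|^2<\rho$.

**Step 1: A fixed point among tables.** Let $\chi=(\chi_1,\dots,\chi_N)$ be a tuple of tables. For an argument $\alpha$, put $\chi_\alpha=\chi_g$ if $\alpha$ is the variable $v_g$. If $\alpha$ is the bit $x_u$, put $\chi_\alpha(D)=\mathbf 1[u\in D]$ and $\chi_\alpha[X]=\mathbf 1[u\in X]$. Define the tables

$$\psi_g(D)=f_g\big(\chi_{\alpha_g}(D),\chi_{\beta_g}(D)\big).$$

The map $\chi\mapsto(\overline{\psi_1},\dots,\overline{\psi_N})$ is monotone on the complete lattice of tuples of tables. By the Knaster–Tarski theorem, it has a fixed point. We fix one, so that $\chi_g=\overline{\psi_g}$ for all $g$. Write $\chi[X]$ for the vector $(\chi_g[X])_{g\in[N]}$.

**Step 2: An input in $\mathcal X$.** By Lemma 2(i), condition (a) and $N\eta<1$, some $X\in\mathcal X$ contains no essential set with more than $w$ elements of any $\chi_g$.

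Fix $g$. The values $\chi_{\alpha_g}[X]$ and $\chi_{\beta_g}[X]$ are attained at sets $D',D''\subseteq X$ with at most $w$ elements each. For an input bit, a singleton or the empty set serves. Hence $D'\cup D''\in\mathcal D$, and

$$\chi_g[X]\ \ge\ \psi_g(D'\cup D'')\ \ge\ f_g\big(\chi_{\alpha_g}[X],\chi_{\beta_g}[X]\big).$$

Thus $\chi[X]\ge f^X(\chi[X])$, and the system has a solution $v^X\le\chi[X]$ on input $X$. Fix $D^*\subseteq X$ with $|D^*|\le w$ and $\chi_1(D^*)=\chi_1[X]$.

**Step 3: An input in $\mathcal Y$.** By Lemma 2(ii), condition (b) and $N\varepsilon|\mathcal D|^2<\rho$, some $Y\in\mathcal Y$ contains $D^*$ and satisfies $\chi_g[Y]=\psi_g[Y]$ for all $g$. By monotonicity of $f_g$,

$$\chi_g[Y]\ =\ \psi_g[Y]\ \le\ f_g\big(\chi_{\alpha_g}[Y],\chi_{\beta_g}[Y]\big).$$

Thus the system has a solution $v^Y\ge\chi[Y]$ on input $Y$. We conclude that

$$v_1^X\le\chi_1[X]=\chi_1(D^*)\le\chi_1[Y]\le v_1^Y,$$

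so the system does not separate $\mathcal X$ from $\mathcal Y$. ∎

**Remark 1.** It matters that *every* solution gives the right answer. Discounting ensures this by making the solution unique. If only the least solution had to be right, size $2|U|$ would suffice for every nonconstant monotone Boolean function.

To see this, write the function as a conjunction of positive clauses numbered $0,\dots,M-1$, and take $I=[0,M]$. Let $y_u=\lfloor t\rfloor+1$ if $t<M$, $x_u=1$ and $u$ occurs in clause $\lfloor t\rfloor$. Let $y_u=\lfloor t\rfloor$ otherwise. Add the equation $t=\max_u y_u$. The least solution has $t=M$ exactly when all clauses hold.

We apply Theorem 2 to the polynomial function of Andreev [14], [15]. Let $q$ be a prime power, $d\ge1$ and $U=\mathbb F_q^2$. Call $X\subseteq U$ *positive* if it contains the graph of a polynomial of degree less than $d$.

**Corollary 1.** *A monotone system that separates the positive inputs from all others has size at least*

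$$\left(\frac{q}{400\,d^4\log^2q}\right)^{d}.$$

*Proof.* We may assume $q\ge400d^4\log^2q$, since otherwise the claim is trivial. Let $\mathbf X$ be uniform over the $q^d$ graphs. Let $\mathbf Y_0$ contain each point independently with probability $1-1/(4d)$. It is positive with probability at most $q^de^{-q/(4d)}\le1/4$. Let $\mathbf Y$ be $\mathbf Y_0$ conditioned on not being positive. Set

$$w=d,\qquad r=\lfloor10d\log q\rfloor,\qquad\varepsilon=2^{1-r}.$$

A set of at most $d$ points lies in $\mathbf Y_0$ with probability at least $3/4$. So (b) holds with $\rho=1/2$.

Suppose that $r$ distinct sets of equal size in $\mathcal D$ have all pairwise intersections equal to $K$. Their parts outside $K$ lie in $\mathbf Y_0$ independently, each with probability at least $1/2$. The event in (3) therefore has probability at most $\frac43 2^{-r}\le\varepsilon$, so these sets form a sunflower.

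By the Erdős–Rado lemma [19], every family of more than $j!(r-1)^j$ sets of size $j$ contains $r$ such sets. Hence a subfamily of $\mathcal D$ without sunflowers has at most

$$\sum_{j=0}^{2d}j!(r-1)^j\le(2dr)^{2d}$$

members. A set of more than $d$ points lies in at most one graph. So (a) holds with $\eta=(2dr)^{2d}/q^d$, and $1/\eta$ is at least the claimed bound.

Finally, $|\mathcal D|\le q^d\cdot q^{2d}$ and $r\ge7d\log q+2$. Therefore $\rho/(\varepsilon|\mathcal D|^2)\ge2^{r-2}q^{-6d}\ge q^d$, which also exceeds the claimed bound. ∎

### D. Rabin Games That Check Witnesses

A *$U$-family* is a class $\{G_X:X\subseteq U\}$ of deterministic games on one frame, with actions named by their successors, that has the following form. There are absorbing states $\top$ and $\bot$, and each $u\in U$ is a controller state. The state $u$ always has the successor $\bot$, and has the further successor $\top$ exactly when $u\in X$. Nothing else depends on $X$.

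**Lemma 3.** *If $W$ satisfies (V) on a $U$-family with state set $S$, then a monotone system of size at most $2|S||W|$ separates the inputs $X$ with winning $G_X$ from those with losing $G_X$.*

*Proof.* Let $M=\max_e|R(e)|/(1-\Gamma(e))$ and $I=[-M,M]$. Then $e(v)\in I$ whenever $v$ takes values in $I$. Call an edge *usable* if it leaves an internal node or corresponds to a transition of $G_U$. There are at most $|S||W|$ usable edges.

For each usable edge $e$, introduce the equation $y_e=e(v)$, with one exception. If $e$ corresponds to a transition from $u$ to $\top$, let $y_e=e(v)$ when $x_u=1$, and $y_e=-M$ when $x_u=0$. In both cases, $y_e$ is a nondecreasing function of at most two arguments.

For a node $z$ with $j$ usable edges, express $v(z)$ as the maximum, minimum or expectation of the corresponding $y_e$. This takes at most $j$ binary equations. The value $-M$ of an absent edge does not affect the maximum at $u$, because the edge to $\bot$ is present.

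Eliminating the auxiliary variables leaves exactly $v=T_{G_X}v$. So every solution has $v(z_0)=\mathrm{val}(G_X)$. We take $v(z_0)$ as the variable $v_1$, and (V) gives the separation. ∎

Next we build $U$-families of Rabin games. Fix integers $b\ge2$ and $m,d\ge1$. Let $\Sigma=\{0,\dots,b-1\}^m$, so that a letter consists of $m$ digits.

A *test with memory $h$* is a deterministic automaton that reads a word $c=(c_1,\dots,c_d)\in\Sigma^d$ and outputs an element of $U\cup\{\top,\bot\}$. It has at most $h$ states at each position, and its transitions may depend on the position. A nonempty set $\mathcal T$ of tests *accepts* $X$ if there is a word $c$ with $\tau(c)\in X\cup\{\top\}$ for all $\tau\in\mathcal T$.

**Lemma 4.** *If $k\ge b-1+md$, there is a $U$-family of Rabin($k$) games with $O(|\mathcal T|\,d\,h\,|\Sigma|+k^2+|U|)$ states in which $G_X$ is winning exactly when $\mathcal T$ accepts $X$.*

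*Proof.* We use one Rabin pair for each threshold $t\in[b-1]$ and one for each digit position $(j,i)\in[d]\times[m]$. Any remaining pairs are empty. As in [12], a digit is represented by its place in the order of the thresholds.

At $s_0$, the environment selects a test $\tau$, and the controller starts to announce a word. At the state $(\tau,j,y)$, where $y$ is the state of the test before position $j$, the controller chooses a letter $c_j$ and moves to $(\tau,j,y,c_j)$. There the environment has two options.

- *Continue.* The test reads $c_j$ and the play moves to position $j+1$. If $j=d$, the play moves to the output of the test.
- *Challenge.* The environment picks $i\in[m]$ and $t\in[b-1]$. The play moves to the order state $\langle t\prec(j,i)\rangle$ if $c_{j,i}\ge t$, and to $\langle(j,i)\prec t\rangle$ otherwise. From there it returns to $s_0$.

We put $\top$ in one of the sets $B_i$. Apart from $\top$ and the order states, no state lies in an acceptance set. The bound on the number of states is immediate.

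Suppose that $\mathcal T$ accepts $X$ with the word $c$. The controller always announces $c$, and moves from any $u\in X$ to $\top$. A play then either reaches $\top$ or contains infinitely many challenges. Give the index $t$ the rank $t$, and the index $(j,i)$ the rank $c_{j,i}+\frac12$. Every arc produced by a challenge increases the rank. So the arcs are acyclic, and the controller wins.

Suppose that $\mathcal T$ does not accept $X$, and fix a memoryless control strategy. Let $c^\tau$ be the word that it announces in test $\tau$ when it is not challenged. If all the words $c^\tau$ are equal, some test outputs an element outside $X\cup\{\top\}$, and the environment can force $\bot$.

Otherwise there are tests $\tau,\tau'$ and a position $(j,i)$ with $c^\tau_{j,i}<c^{\tau'}_{j,i}$. Put $t=c^{\tau'}_{j,i}$. The environment alternates between $\tau$ and $\tau'$, and each time challenges $(j,i)$ with the threshold $t$. The two resulting arcs form a cycle, so the controller loses. Thus no memoryless strategy wins, and $G_X$ is losing. ∎

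### E. The Size of Reward Reductions

We can now prove the main result.

**Theorem 3.** *For every $\delta\in(0,1)$ and all sufficiently large $k$, there is a class of deterministic Rabin($k$) games on a frame with $k^{O(1/\delta)}$ states on which every faithful reduction has size at least $(k!)^{1-\delta}$.*

*Proof.* Let $m=\lceil5/\delta\rceil$, and let $b$ be the largest power of two not exceeding $k/\log k$. Put $q=b^m$ and $d=\lfloor(k-b)/m\rfloor$. Identify $\Sigma$ with $\mathbb F_q$, and let $U=\mathbb F_q^2$. For each $t\in\mathbb F_q$, take the test

$$\tau_t(c)=\Big(t,\ \sum_{j=1}^d c_j\,t^{j-1}\Big). \tag{4}$$

It has memory $q$, since it only stores a partial sum. These tests accept exactly the positive inputs. Lemma 4 gives a $U$-family $\mathcal C$ with $|S|=O(dq^3+k^2)=O(k^{3m+1})$ states.

Let $W$ be faithful on $\mathcal C^2$, whose frame has $2|S|+1$ states. Lemma 1, Lemma 3 and Corollary 1 give

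$$4|S||W|\ \ge\ \left(\frac{q}{400\,d^4\log^2q}\right)^d. \tag{5}$$

As $k\to\infty$, we have $\log q=(m-o(1))\log k$ and $d=(1-o(1))k/m$. Hence

$$\log|W|\ \ge\ \Big(1-\frac4m-o(1)\Big)\,k\log k.$$

Since $4/m<\delta$ and $k!\le k^k$, the claim follows. ∎

The upper bound of Section II-C gives size $k!\,k^{O(1/\delta)}$ on these frames, so the exponent of $k!$ is optimal.

The theorem also limits approximations. Consider a reduction to stochastic Rabin(1) or parity games that, like the $k$-copy game, never overestimates the maximin probability. If its size is below $(k!)^{1-\delta}$, it must report probability $0$ on some game whose true value is $1$. Otherwise it would satisfy (V).

**Remark 2 (Scope).** The bounds concern turn-based reductions that are fixed before learning. They do not cover algorithms that rebuild their rewards from data. Lemma 3 also uses the fact that a reduction sees the action taken but not the set $A(s)$. If all actions must be available everywhere, replace each missing action by a duplicate of an available one. Theorem 3 then holds for all reductions whose step edges do not depend on the action name, as in [1] and [2], because their Bellman operators are unchanged.

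## IV. Case Studies

### A. Task Assignment

The argument for a blowup in [1] rests on NP-hardness. We show that rewards also fail on a problem that is computationally easy.

There are $n$ agents and $n$ tasks, and an unknown set $X\subseteq U=[n]^2$ records which agent can perform which task. Apply Lemma 4 with $b=d=n$ and $m=1$, identifying $\Sigma$ with $[n]$. For each $j$, one test outputs $(j,c_j)$. For each $j<j'$, one test outputs $\top$ if $c_j\ne c_{j'}$ and $\bot$ otherwise.

This gives a family $\mathcal M$ of Rabin($2n-1$) games with $O(n^5)$ states. The game $G_X$ is winning exactly when $X$ contains a perfect matching. Once the transition graph is known, every game in $\mathcal M^2$ can therefore be solved in polynomial time.

**Theorem 4.** *Every reduction that is faithful on $\mathcal M^2$ has size $2^{\Omega((n/\log^2n)^{1/3})}$.*

*Proof.* Let $\mathbf X$ be a uniform perfect matching. Choose uniformly a coloring of the $2n$ agents and tasks by $\{0,1\}$ with an odd number of ones, and let $\mathbf Y$ consist of the monochromatic pairs. Then $\mathbf Y$ has no perfect matching.

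We use the Matching Sunflower Lemma [18, Lemma 2]. It gives a constant $c_0$ with the following property for $0<\varepsilon<1/2$. Every family of at least $(c_0j\log^2(j/\varepsilon))^j$ matchings with $j$ edges has a subfamily $\mathcal F$ with $|\mathcal F|\ge2$ such that, with probability at least $1-\varepsilon$, some $D\in\mathcal F$ satisfies $D\setminus\bigcap\mathcal F\subseteq\mathbf Y$. Such a subfamily satisfies (3).

Take $w=\lfloor c_1(n/\log^2n)^{1/3}\rfloor$ and $\varepsilon=n^{-10w}$, where $c_1>0$ is a small constant and $n$ is large. For $1\le j\le2w$,

$$c_0\,j\log^2(j/\varepsilon)\le242\,c_0\,w^3\log^2n\le n/4.$$

So a family without sunflowers has at most $(n/4)^j$ members of size $j$. Each of them lies in $\mathbf X$ with probability $(n-j)!/n!\le(2/n)^j$. Thus (a) holds with $\eta=\sum_{j>w}2^{-j}=2^{-w}$.

Any $2w<2n$ vertices receive independent uniform colors, so (b) holds with $\rho=2^{-w}$. Since $|\mathcal D|\le n^{4w}$, we have $\rho/(\varepsilon|\mathcal D|^2)\ge(n^2/2)^w\ge2^w$. Theorem 2 gives $N\ge2^w$, and Lemmas 1 and 3 lose only a factor $O(n^5)$. ∎

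### B. Short LTL Formulas

An LTL formula of length $\ell$ has an alternating automaton with $O(\ell)$ states. One might hope that alternation, combined with randomization and rewards, avoids the $2^{2^{O(\ell)}}$ states of a deterministic parity automaton [25]. The next theorem excludes this, even on games that are exponentially smaller than that automaton.

**Theorem 5.** *There are LTL formulas of length $O(\ell)$, and classes of games with $2^{O(\ell)}$ states, on which every faithful reduction has size $2^{2^{\Omega(\ell)}}$.*

*Proof.* Let $q=2^\ell$ and $d=\lfloor q^{1/5}\rfloor$. Take the arena of Lemma 4 for the tests (4), with $b=2$ and $m=\ell$, and change it in two ways.

1. Before the environment selects a test, the controller commits to a word $c^*$. From a new initial state, it walks through the states $\mathrm{commit}(j,c^*_j)$ for $j=1,\dots,d$.
2. The order states are removed. A challenge at $(\tau,j,y,c_j)$ now leads to an absorbing state $\mathrm{stop}(j,c_j)$.

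Label $\mathrm{commit}(j,c)$ and $\mathrm{stop}(j,c)$ with the binary code of $j$ on propositions $p_1,\dots,p_\ell$, and with that of $c$ on $p'_1,\dots,p'_\ell$. Label the stop states also with $\mathsf{stop}$, and label $\top$ with $\mathsf{goal}$. All other labels are empty. The objective is

$$\lozenge\,\mathsf{goal}\ \vee\ \Big(\lozenge\,\mathsf{stop}\ \wedge\ \square\Big(\bigwedge_{i=1}^\ell(p_i\leftrightarrow\lozenge\square p_i)\to\bigwedge_{i=1}^\ell(p'_i\leftrightarrow\lozenge\square p'_i)\Big)\Big).$$

A path that ends in $\top$ satisfies this formula, and a path that ends in $\bot$ does not. On a path that ends in $\mathrm{stop}(j,c)$, the premise of the implication holds only at that state and at $\mathrm{commit}(j,c^*_j)$, because $j\ne0$. So this path satisfies the formula exactly when $c=c^*_j$.

If $X$ is positive, the controller wins by committing to a suitable polynomial and repeating it. Otherwise the environment selects a test that $c^*$ fails and challenges any deviation from $c^*$. Thus we have a $U$-family $\mathcal C$ whose winning games correspond to the positive inputs, and (5) holds for every $W$ that is faithful on $\mathcal C^2$.

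For large $\ell$, we have $q/(400d^4\ell^2)\ge2$. Hence $|W|\ge2^{d-O(\ell)}=2^{2^{\Omega(\ell)}}$. ∎

## V. Conclusions

We determined the cost of expressing a Rabin objective in an unknown game by discounted rewards. The optimal number of copies is $k!$, and size $(k!)^{1-\delta}$ is necessary on games of polynomial size. Extra moves, randomization and discount factors close to one do not lower the exponent. The proof rests on a lower bound for monotone fixed-point systems that is independent of the horizon. The same bound shows that the obstacle persists for a polynomial-time task, and that LTL requires doubly exponential reductions. It remains open whether Theorem 3 extends to reductions whose internal nodes are simultaneous-move games with many actions.
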